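\documentclass[runningheads,envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\Dom}{\mathbb{S}}
\newcommand{\Out}{\mathbb{E}}
\newcommand{\Str}{\mathcal{R}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ch}{\triangledown}

\begin{document}
\title{Linear Restricted Choice on $n$ Alternatives Needs Cycle Axioms of Length $\Theta(2^n/\sqrt n)$ in~the~Worst~Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Length of Cycle Axioms for Linear Restricted Choice}
\institute{}
\maketitle

\begin{abstract}
Sauerwald, Skiba, Ferm\'e and Meyer characterised the restricted choice functions that arise from a linear order on sets whose minimum is the fallback value. Their axioms include an infinite scheme that forbids cycles of all lengths. We determine how much of the scheme is needed in the worst case. For $n\ge3$ alternatives it can be cut off at a length $\lambda(n)$ between $\frac1{16}\binom{n}{\lfloor n/2\rfloor}$ and $\frac{n+1}{2n-2}\binom{n}{\lfloor n/2\rfloor}$. This cut-off is optimal on the full powerset with the whole set as fallback. There, no postulates whose instances inspect fewer than $\lambda(n)$ choices give a characterisation, and no first-order sentence does so for all $n$. We also remove two postulates and the normality assumption from the representation theorem, and show that the theorem is equivalent over ZF to the Order Extension Principle. As applications, we obtain the exact cut-off for theory change on every union-closed domain, assuming the Axiom of Choice, and the optimal ground set size of cover-free families on cycles up to an additive constant.
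\end{abstract}

\section{Introduction}\label{sec:intro}

A restricted choice structure $\langle A,\Dom,\Out\rangle$ specifies a set $A$ of alternatives, a family $\Dom\subseteq\Pow(A)$ of menus, and a family $\Out\subseteq\Pow(A)$ of realizable choices. Sauerwald, Skiba, Ferm\'e and Meyer~\cite{SSFM} introduced these structures together with \emph{$K$-minimal linear choice functions}. Such a function ranks $\Out$ linearly with $K$ first and selects the best realizable subset of each menu. If there is no such subset, it returns $K$. Behaviour can fail to be of this kind even though every small sample of it looks right.

\begin{example}\label{ex:hiring}
A manager recruits from five people $a_0,\dots,a_4$. She hires everyone who applies, with one exception: if the applicants are exactly $a_i$ and $a_{i+1}$ (indices modulo $5$), she hires only $a_i$. Any four of her decisions are explained by some ranking of teams. No ranking explains all of them, since it would have to put $\{a_i\}$ before $\{a_{i+1}\}$ for every $i$. \hfill$\blacksquare$
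\end{example}

The representation theorem of~\cite{SSFM} characterises $K$-minimal linear choice functions by six postulates and one infinite scheme, which excludes cycles like the one above. It assumes the Axiom of Choice and that $\Out\subseteq\Dom$. Cycle conditions are classical in revealed preference theory~\cite{Richter}. For choice among all subsets of a menu, Alva~\cite{Alva} studies the weak axiom of revealed preference, and Yang~\cite{Yang} shows that the strong axiom characterises rationalizability. When single alternatives are chosen from all finite menus, it is well known that excluding cycles of length two is enough. For the choice of sets, this raises two questions:
\begin{itemize}
\item Up to which length must cycles be excluded?
\item Could different, shorter postulates replace the scheme?
\end{itemize}

Qualitative answers are known in neighbouring settings. Shafer~\cite{Shafer} constructs demand functions whose shortest cycles are arbitrarily long. Ben-Naim~\cite{BenNaim} and Tur\'an and Yaggie~\cite{TY} prove that certain classes of operators from belief revision lack finite characterisations. Falakh, Rudolph and Sauerwald~\cite{FRS} use \emph{critical loops} to describe the logics in which AGM revision needs a cycle postulate. The loops used below play a similar role.

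Our answer is quantitative. Example~\ref{ex:hiring} suggests that cycles of length about $n$ might suffice for $n$ alternatives. In fact, the required length is a constant fraction of the size of the largest antichain of subsets. We first identify this length with the maximum size of a \emph{cover-free family on a cycle}, as studied by Parida and Moura~\cite{PM}. Their construction, the best we know of, has size of order $3^{n/3}\approx1.44^n$, while Sperner's theorem gives an upper bound of order $2^n/\sqrt n$. Our main technical step is a construction that closes this gap up to a constant factor.

The contributions are as follows:
\begin{itemize}
\item {[Length of Loops]} For $n\ge3$, the maximum length $\lambda(n)$ of a loop on $n$ alternatives is $\Theta(2^n/\sqrt n)$, with explicit constants (Theorem~\ref{thm:length}).
\item {[Sharp Representation Theorem]} On $n$ alternatives, four postulates and the cycle axioms up to length $\lambda(n)$ characterise $K$-minimal linear choice. In the worst case, no postulates inspecting fewer than $\lambda(n)$ choices at a time do so (Theorem~\ref{thm:main}). No first-order sentence does so for all finite powersets (Theorem~\ref{thm:fo}).
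\item {[Arbitrary Structures]} Every structure, finite or not, has its own cut-off, which may be infinite. The resulting theorem does not need $\Out\subseteq\Dom$ and is equivalent over ZF to the Order Extension Principle (Theorem~\ref{thm:rep}, Proposition~\ref{prop:oep}). Under the Axiom of Choice, the cut-off is exact whenever $\Out\subseteq\Dom$ and $\Out$ is closed under unions (Theorem~\ref{thm:exact}).
\item {[Theory Change]} Under the Axiom of Choice, we determine for every union-closed domain how much of the cycle scheme for linear change operators is needed (Theorem~\ref{thm:change}).
\end{itemize}
Section~\ref{sec:background} fixes notation, and Section~\ref{sec:rcs} recalls the framework of~\cite{SSFM}. Loops are the subject of Section~\ref{sec:loops}. Section~\ref{sec:axiomatics} contains the representation theorems, Section~\ref{sec:apps} their applications, and Section~\ref{sec:conclusion} concludes. The longer proofs are given in full in Appendix~\ref{sec:supp}.

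\section{Background on Orders and Set Systems}\label{sec:background}

We write $[n]=\{1,\dots,n\}$, and $\Z_m$ for the integers modulo $m$. Cycles in directed graphs are always directed.

\medskip\noindent\textbf{Orders.}
Linear orders are reflexive, and smaller means better. The \emph{Order Extension Principle} (OEP) states that every partial order is contained in a linear order on the same set. It applies to any relation without cycles, because the reflexive transitive closure of such a relation is a partial order. OEP follows from the Axiom of Choice and, if ZF is consistent, is strictly weaker~\cite{FT}. For finite sets it is provable in ZF.

\medskip\noindent\textbf{Antichains.}
An \emph{antichain} is a family of sets none of which contains another. By Sperner's theorem, the largest antichain in $\Pow([n])$ has size
\[
W(n)=\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n).
\]
Pascal's rule gives $W(n+1)\le2W(n)$.

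\section{Restricted Choice Structures and Their Postulates}\label{sec:rcs}

The next two definitions follow~\cite{SSFM}, except that normality is optional here and that we also consider unions on the output side.

\begin{definition}
A \emph{restricted choice structure} is a triple $\Str=\langle A,\Dom,\Out\rangle$ with non-empty $\Dom,\Out\subseteq\Pow(A)$. It is \emph{normal} if $\Out\subseteq\Dom$. A normal structure is \emph{union-closed} if $\Dom$ is closed under binary unions, and \emph{output union-closed} if $\Out$ is.
\end{definition}

The elements of $\Dom$ are called \emph{menus}. A \emph{candidate} of a menu $S$ is a set $E\in\Out$ with $E\subseteq S$. We write $\Str_n=\langle[n],\Pow([n]),\Pow([n])\rangle$ for the full structure.

\begin{definition}[linear choice function]
Let $K\in\Out$. A function $\ch:\Dom\to\Out$ is \emph{$K$-minimal linear} if there is a linear order $\ll$ on $\Out$ with least element $K$ such that $\ch(S)$ is the $\ll$-least candidate of $S$ whenever $S$ has a candidate, and $\ch(S)=K$ otherwise.
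\end{definition}

The existence of the least candidates is the smoothness condition of~\cite{SSFM}. Every well-order of $\Out$ that starts with $K$ induces such a function.

We use the postulates of~\cite{SSFM}, with the cycle schemes in contrapositive form and split by length $m\ge2$. The letters $S$ range over $\Dom$ and the letters $X$ over $\Out$. An instance counts only if all arguments of $\ch$ in it are menus. With this convention, (SS6) also covers the variant called (SS6E) in~\cite{SSFM}.
\begin{center}
\begin{tabular}{@{}p{1.6cm}p{10.3cm}@{}}
(SS0) & If $S$ has a candidate, then $\ch(S)\subseteq S$.\\[0.4em]
(SS1) & $\ch(S)\subseteq S$ or $\ch(S)=K$.\\[0.4em]
(SS2) & $K\subseteq S$ implies $\ch(S)=K$.\\[0.4em]
(SS3) & $\ch(S_1)\subseteq S_2$ and $\ch(S_2)\subseteq S_1$ imply $\ch(S_1)=\ch(S_2)$.\\[0.4em]
(SS4) & $\ch(S_1)\subseteq S_1\subseteq S_2$ implies $\ch(S_2)\subseteq S_2$.\\[0.4em]
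(SS5$_m$) & If $\ch(X_i\cup X_{i+1})=X_i$ for all $i\in\Z_m$, then $X_0=X_{m-1}$.\\[0.4em]
(SS5E$_m$) & If $X_i\cup X_{i+1}\subseteq S_i$ and $\ch(S_i)=X_i$ for all $i\in\Z_m$, then $X_0=X_{m-1}$.\\[0.4em]
(SS6) & $\ch(S_1\cup S_2)=X$ implies $\ch(S_1\cup X)=X$.
\end{tabular}
\end{center}
The result that we strengthen reads as follows.

\begin{theorem}[{\cite[Sect.~5]{SSFM}}]\label{thm:old}
Under the Axiom of Choice, a function on a normal structure is $K$-minimal linear if and only if it satisfies (SS0)--(SS4), (SS6), and (SS5E$_m$) for all $m$. On union-closed structures, (SS5$_m$) may replace (SS5E$_m$).
\end{theorem}

Our lower bounds should not depend on the wording of the postulates. We therefore state them in terms of the following notion.

\begin{definition}[local linearity]
Fix $\Str$ and $K\in\Out$. A function $\ch:\Dom\to\Out$ is \emph{$m$-locally linear} if, for every set of at most $m$ menus, some $K$-minimal linear function agrees with $\ch$ on these menus.
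\end{definition}

Suppose that a postulate holds for all $K$-minimal linear functions and that each of its instances inspects at most $m$ values of the function. Then it holds for all $m$-locally linear functions as well.

\begin{lemma}\label{lem:sound}
A $K$-minimal linear function satisfies all the postulates above. For $m\ge2$, an $m$-locally linear function satisfies (SS0)--(SS4), (SS6), and both (SS5$_j$) and (SS5E$_j$) for all $j\le m$.
\end{lemma}
\begin{proof}
Let $\ll$ induce $\ch$. Postulates (SS0)--(SS2) hold by definition. In (SS3), each of the two choices is a candidate of the other menu, so each is $\ll$-below the other. In (SS4), $\ch(S_1)$ is a candidate of $S_2$. The premise of (SS5E$_m$) gives $X_0\ll\dots\ll X_{m-1}\ll X_0$, and (SS5$_m$) is a special case. For (SS6), use (SS2) if $X=K$. Otherwise $X$ is the least candidate of $S_1\cup S_2$, and $X\subseteq S_1\cup X\subseteq S_1\cup S_2$. The second statement follows by counting the menus in each instance. \qed
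\end{proof}

\section{Loops}\label{sec:loops}

We now describe the configurations of sets on which a shortest cycle can occur.

\begin{definition}[loop]
A \emph{loop} of length $m\ge3$ is a sequence of sets $(E_i)_{i\in\Z_m}$ such that $E_j\subseteq E_i\cup E_{i+1}$ holds only for $j\in\{i,i+1\}$. For $n\ge3$, let $\lambda(n)$ be the maximum length of a loop of subsets of $[n]$.

A loop in $\Out$ is an \emph{$(\Str,K)$-loop} if for every $i$ some menu contains $E_i$ and $E_{i+1}$ as subsets, but neither $K$ nor any other member of the loop. Let $\ell(\Str,K)$ be the supremum of the lengths of the $(\Str,K)$-loops, or $2$ if there are none.
\end{definition}

The members of a loop are distinct and form an antichain. Indeed, $E_j\subseteq E_i$ forces $j\in\{i-1,i\}\cap\{i,i+1\}=\{i\}$.

\begin{example}[Continued from Example~\ref{ex:hiring}]
The teams $\{a_0\},\dots,\{a_4\}$ form a loop of length five. Larger teams allow a longer one:
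\[
\{a_0,a_2\},\ \{a_0,a_3\},\ \{a_0,a_4\},\ \{a_1,a_4\},\ \{a_1,a_3\},\ \{a_1,a_2\}.
\]
Two cyclically consecutive teams involve three people, and no third team from the list can be formed from those three. \hfill$\blacksquare$
\end{example}

\begin{theorem}\label{thm:length}
For every $n\ge3$,
\[
\frac1{16}\,W(n)\ \le\ \lambda(n)\ \le\ \frac{n+1}{2(n-1)}\,W(n).
\]
For $n\ge8$, there is a loop of subsets of $[n]$ of length $2W(n-5)$.
\end{theorem}
\begin{proof}[outline]
The members of a loop form one antichain, and the unions of consecutive members form another. Few maximal chains meet both, which gives the upper bound (Appendix~\ref{app:upper}). For the lower bound, we run through a constant fraction of a middle layer by a Gray code. We colour steps of the code with three colours, so that the union taken in a step contains no further set that carries the colour of that step. Three additional alternatives record the colours (Appendix~\ref{app:lower}). \qed
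\end{proof}

Loops of length $m$ are the cover-free families on the cycle $C_m$ in the sense of Parida and Moura~\cite{PM}. They write $t(C_m)$ for the least size of a ground set that carries one, and prove $\log_2m\le t(C_m)\le1.893\log_2m+O(1)$.

\begin{corollary}
Let $m\ge3$ and let $s$ be least with $W(s)\ge m$. Then $s\le t(C_m)\le s+5$. Hence $t(C_m)=\log_2m+\frac12\log_2\log_2m+O(1)$.
\end{corollary}
\begin{proof}
The lower bound is Sperner's theorem. For $m=3$ take three singletons. Otherwise $s\ge4$, so there is a loop of length $2W(s-1)\ge W(s)\ge m$ on $s+4$ points. Any $m-1$ consecutive members, followed by the singleton of a new point, form a loop of length $m$. \qed
\end{proof}

\section{Axiomatics with Bounded Cycle Length}\label{sec:axiomatics}

We begin with arbitrary structures. The passage from an acyclic relation to a linear order is the classical argument of~\cite{Richter}. What we add is the observation that a shortest cycle is an $(\Str,K)$-loop.

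\begin{theorem}\label{thm:rep}
Let $\Str$ be a restricted choice structure, not necessarily normal, and let $K\in\Out$. Assume OEP or that $\Out$ is finite. Then $\ch:\Dom\to\Out$ is $K$-minimal linear if and only if it satisfies (SS0)--(SS3) and (SS5E$_m$) for all integers $m$ with $3\le m\le\ell(\Str,K)$. If $\Str$ is union-closed, (SS5$_m$) may replace (SS5E$_m$).
\end{theorem}
\begin{proof}
{[``$\Rightarrow$'']} This is Lemma~\ref{lem:sound}.

{[``$\Leftarrow$'']} For distinct $E,F\in\Out$, write $E\to F$ if some menu $S$, called a witness, satisfies $E\cup F\subseteq S$ and $\ch(S)=E$. By (SS2) no arc ends in $K$, and by (SS3) there is no cycle of length two.

Suppose there is a cycle. Take a shortest one, $(E_i)_{i\in\Z_m}$, and let $S_i$ witness $E_i\to E_{i+1}$. If $E_j\subseteq S_i$ with $j\notin\{i,i+1\}$, then $E_i\to E_j$ yields a shorter cycle. If $K\subseteq S_i$, then $E_i=K$ by (SS2), although an arc ends in $E_i$. So the cycle is an $(\Str,K)$-loop, and $3\le m\le\ell(\Str,K)$. This contradicts (SS5E$_m$). If $\Str$ is union-closed, then $U_i=E_i\cup E_{i+1}$ is a menu. We have $\ch(U_i)\subseteq U_i\subseteq S_i$ by (SS0), and $\ch(S_i)\subseteq U_i$. Thus $\ch(U_i)=E_i$ by (SS3), which contradicts (SS5$_m$).

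Hence $\to$ has no cycle. Adding $K\to F$ for all $F\ne K$ creates none, because no arc ends in $K$. Extend the result to a linear order $\ll$ on $\Out$. Its least element is $K$. If $S$ has a candidate, then $\ch(S)$ is one by (SS0), and $\ch(S)\to F$ holds for every other candidate $F$. So $\ch(S)$ is the least candidate. If $S$ has no candidate, then $\ch(S)\not\subseteq S$, and (SS1) gives $\ch(S)=K$. \qed
\end{proof}

The set-theoretic assumption cannot be weakened further.

\begin{proposition}\label{prop:oep}
Over ZF, OEP is equivalent to the assertion that the characterisation in Theorem~\ref{thm:rep} holds for all structures. It is also equivalent to each of the two characterisations in Theorem~\ref{thm:old}.
\end{proposition}
\begin{proof}
OEP gives Theorem~\ref{thm:rep}, which together with Lemma~\ref{lem:sound} gives both parts of Theorem~\ref{thm:old}. Assume either part, and let $(A,\le)$ be a partial order. Let $\Dom=\Out$ consist of the upward closed subsets of $A$, let $K=A$, and let $\ch(S)=S$. This structure is union-closed. Postulates (SS0)--(SS4) and (SS6) are immediate, and the premise of either cycle axiom gives $X_0\supseteq\dots\supseteq X_{m-1}\supseteq X_0$. So some linear order $\ll$ induces $\ch$. The map $a\mapsto{\uparrow}a=\{b\mid a\le b\}$ is injective. If $a\le b$, then ${\uparrow}b$ is a candidate of ${\uparrow}a$, whence ${\uparrow}a\ll{\uparrow}b$. Pulling $\ll$ back to $A$ gives a linear extension of $\le$. \qed
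\end{proof}

Next we show that, in output union-closed structures, every loop is responsible for a function whose failure cannot be seen on fewer menus.

\begin{proposition}\label{prop:realise}
Let $\Str$ be output union-closed and let $K\in\Out$. Assume the Axiom of Choice or that $\Out$ is finite. If there is an $(\Str,K)$-loop of length $j$, then some $(j-1)$-locally linear function violates (SS5$_j$).
\end{proposition}
\begin{proof}[outline]
Give top priority to the realizable sets that contain $K$, or three members of the loop, or two non-consecutive members. On the menus without such a candidate, prefer $E_i$ to $E_{i+1}$. Each menu then depends on at most one of these $j$ preferences, and any $j-1$ of them are consistent. The full proof is in Appendix~\ref{app:graphs}. \qed
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\Str$ be output union-closed, $K\in\Out$ and $m\ge2$. Assume the Axiom of Choice or that $\Out$ is finite. The following are equivalent:
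\begin{enumerate}[(a)]
\item $m\ge\ell(\Str,K)$.
\item Every function satisfying (SS0)--(SS4), (SS6), and (SS5E$_j$) for all $j\le m$ is $K$-minimal linear.
\item Every $m$-locally linear function is $K$-minimal linear.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:rep} shows that (a) implies (b), and Lemma~\ref{lem:sound} that (b) implies (c). If (a) fails, there is an $(\Str,K)$-loop of length $j>m$. The function from Proposition~\ref{prop:realise} then refutes (c). \qed
\end{proof}

Combining these results with Theorem~\ref{thm:length} gives our main theorem.

\begin{theorem}[Sharp Representation Theorem]\label{thm:main}
Let $n\ge3$. The number $\lambda(n)=\Theta(2^n/\sqrt n)$ has the following properties:
\begin{enumerate}[(a)]
\item For every restricted choice structure with $n$ alternatives and every $K\in\Out$, a function $\ch:\Dom\to\Out$ is $K$-minimal linear if and only if it satisfies (SS0)--(SS3) and (SS5E$_m$) for $3\le m\le\lambda(n)$. On union-closed structures, (SS5$_m$) may replace (SS5E$_m$).
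\item For $\Str_n$ and $K=[n]$, there is a $(\lambda(n)-1)$-locally linear function that is not $K$-minimal linear. In particular, it satisfies (SS0)--(SS4), (SS6), and all cycle axioms of length less than $\lambda(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\ell(\Str,K)\le\lambda(n)$, part (a) follows from Theorem~\ref{thm:rep} and Lemma~\ref{lem:sound}. In any loop on $[n]$, the menu $E_i\cup E_{i+1}$ does not contain $E_{i+2}$ and so differs from $[n]$. Thus every such loop is an $(\Str_n,[n])$-loop. Part (b) follows from Proposition~\ref{prop:realise} and Lemma~\ref{lem:sound}. \qed
\end{proof}

The order of growth does not depend on the choice $K=[n]$. If $n\ge4$ and $a\in K$, then every loop on $[n]\setminus\{a\}$ is an $(\Str_n,K)$-loop. Hence $\lambda(n-1)\le\ell(\Str_n,K)\le\lambda(n)$ for every non-empty $K$.

Theorem~\ref{thm:main} leaves room for postulates with alternating quantifiers, since these can inspect all menus at once. The exponential length of loops excludes them too. Fix a finite relational signature $\tau$ and, for each $n$, an arbitrary interpretation of $\tau$ on the universe $\Pow([n])$. For example, $\tau$ may express inclusion, union, complement and comparison of cardinalities.

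\begin{theorem}\label{thm:fo}
There is no first-order sentence $\varphi$ over $\tau\cup\{\ch\}$ with the following property: for all $n$ and all functions $\ch$ on $\Str_n$ that satisfy (SS0)--(SS4) and (SS6) with $K=[n]$, the sentence $\varphi$ holds if and only if $\ch$ is $K$-minimal linear.
\end{theorem}

The proof is a reduction from parity and is given in Appendix~\ref{app:fo}.

\section{Applications in Knowledge Representation}\label{sec:apps}

We revisit the two applications considered in~\cite{SSFM}.

\subsection{Cycle Length in Theory Change}

Let $\Dom\subseteq\Pow(A)$ be non-empty and closed under binary unions. An operator $\circ:\Dom\times\Dom\to\Dom$ is \emph{linear choice-based} if, for each $K\in\Dom$, the map $S\mapsto K\circ S$ is $K$-minimal linear for some structure $\langle A,\Dom,\Out_K\rangle$ with $K\in\Out_K\subseteq\Dom$. These operators are characterised in~\cite[Sect.~6.1]{SSFM} by postulates (LCR1)--(LCR6), which say that each of these maps satisfies (SS1)--(SS6). We write (LCR5$_j$) for the counterpart of (SS5$_j$). Let $\ell(\Dom)$ be the supremum of the lengths of loops in $\Dom$, or $2$ if there are none.

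\begin{theorem}\label{thm:change}
Assume the Axiom of Choice, let $\Dom$ be as above, and let $m\ge2$. The postulates (LCR1)--(LCR4), (LCR6), and (LCR5$_j$) for $j\le m$ characterise the linear choice-based operators on $\Dom$ if and only if $m\ge\ell(\Dom)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sound}, linear choice-based operators satisfy all of (LCR1)--(LCR6).

{[``$\Rightarrow$'']} Suppose that $\Dom$ contains a loop of length $j>m$, and let $K$ be the union of its members. Then it is a $(\langle A,\Dom,\Dom\rangle,K)$-loop. Put $K\circ S=\ch(S)$, with $\ch$ from Proposition~\ref{prop:realise}. For each $K'\ne K$, define $K'\circ S$ by a well-order of $\Dom$ that starts with $K'$. This operator satisfies the listed postulates and violates (LCR5$_j$).

{[``$\Leftarrow$'']} Let $\circ$ satisfy the listed postulates. Fix $K$, put $\ch(S)=K\circ S$, and let $\Out_K$ be the image of $\ch$. It contains $K=\ch(K)$. By Theorem~\ref{thm:rep}, it remains to verify (SS0). Let $E=\ch(T)\subseteq S$. If $E=K$, then $\ch(S)=K\subseteq S$ by (SS2). Otherwise $E\subseteq T$ by (SS1), so $\ch(E\cup T)=E$. Then (SS6) gives $\ch(E)=E$, and (SS4) gives $\ch(S)\subseteq S$. \qed
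\end{proof}

Since (LCR5$_2$) holds trivially, the scheme is redundant exactly on the domains without loops. In propositional logic with $v\ge2$ atoms, $\Dom$ is the powerset of the $2^v$ interpretations, and the required length is $\lambda(2^v)=\Theta(2^{2^v-v/2})$. With five atoms it is already at least $2W(27)=40\,116\,600$.

\subsection{Cycle Length in Argumentation}

A choice-based extension semantics~\cite[Sect.~6.2]{SSFM} assigns to an argumentation framework $F$ with argument set $A$ a choice function for a structure $\langle A,\Pow(A),\Out_F\rangle$. If $F$ has $n\ge3$ arguments, then (SS0)--(SS3) and (SS5$_m$) for $m\le\lambda(n)$ characterise linearity for each given fallback. Since loops are antichains, one may also stop at the size of the largest antichain in $\Out_F$. The length $\lambda(n)$ is needed when $\Out_F$ consists of the conflict-free sets, $F$ has no attacks and the fallback is $A$, because the structure is then $\Str_n$.

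\section{Conclusion}\label{sec:conclusion}

The cycle scheme for $K$-minimal linear choice can be cut off at the length of the longest loop. On $n$ alternatives, this length is $\Theta(2^n/\sqrt n)$ in the worst case, and no reformulation that inspects fewer choices at a time is possible (Theorem~\ref{thm:main}).

Two questions remain open. First, our bounds on $\lambda(n)$ differ asymptotically by a factor of $8$, and we do not know whether $\lambda(n)/W(n)$ converges. Second, for structures that are not output union-closed, $\ell(\Str,K)$ is in general only an upper bound on the required length. For instance, when all menus are available but only singletons are realizable, long loops exist although (SS0)--(SS3) suffice. An exact description of the cut-off for all structures would complete Theorem~\ref{thm:exact}.

\appendix
\section{Supplementary Material}\label{sec:supp}

Sections~\ref{app:upper} and~\ref{app:lower} prove Theorem~\ref{thm:length}. Section~\ref{app:graphs} turns directed graphs into choice functions and derives Proposition~\ref{prop:realise}. Section~\ref{app:fo} proves Theorem~\ref{thm:fo}.

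\subsection{An Upper Bound on the Length of Loops}\label{app:upper}

We refine Lubell's chain argument~\cite{Lubell}.

\begin{proposition}\label{prop:upper}
A loop of subsets of $[n]$ has length at most $\frac{n+1}{2(n-1)}W(n)$.
\end{proposition}
\begin{proof}
Let $(E_i)_{i\in\Z_m}$ be a loop and put $U_i=E_i\cup E_{i+1}$. The sets $U_i$ are distinct and form an antichain, since $U_i\subseteq U_j$ forces $\{i,i+1\}\subseteq\{j,j+1\}$. No $U_i$ is contained in any $E_j$. So the comparable pairs $(E_j,U_i)$ are exactly the $2m$ pairs with $j\in\{i,i+1\}$. Each $E_j$ and each $U_i$ occurs in two of them.

Choose a maximal chain of $\Pow([n])$ uniformly at random. Let $p(X)=1/\binom n{|X|}\ge1/W(n)$ be the probability that it contains $X$, and let $p(X,Y)$ be the probability that it contains both $X$ and $Y$. A chain contains at most one $E_j$ and at most one $U_i$. Inclusion--exclusion therefore gives
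\[
1\ \ge\ \sum_{(E,U)}\Bigl(\frac{p(E)+p(U)}2-p(E,U)\Bigr),
\]
where the sum runs over the comparable pairs. For such a pair, let $e=|E|$ and $u=|U|$. The antichain properties give $0<e<u<n$. Hence
\[
p(U)=\binom ue\,p(E,U)\ge u\,p(E,U),\qquad
p(E)=\binom{n-e}{u-e}p(E,U)\ge(n-e)\,p(E,U).
\]
Adding these yields $p(E,U)\le(p(E)+p(U))/(n+1)$. So each of the $2m$ summands is at least $\bigl(\frac12-\frac1{n+1}\bigr)\frac2{W(n)}=\frac{n-1}{(n+1)W(n)}$. \qed
\end{proof}

\subsection{Construction of Long Loops}\label{app:lower}

We identify a binary word with the set of positions of its ones. The recursion below is that of the revolving-door Gray code~\cite{Knuth}, with a changed base case that omits some words. The use of a few extra coordinates to keep parts of a Gray code apart is in the spirit of snake-in-the-box constructions~\cite{Evd}.

For $k\ge0$ and $z\ge2$, we define a list $L(k,z)$ of words with $k$ ones and $z$ zeros. The list is divided into consecutive \emph{blocks}.
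\begin{itemize}
\item $L(0,z)$ is the single block $[0^z]$.
\item For $k\ge1$, $L(k,2)$ is the single block $[1^k00,\ 1^{k-1}001]$.
\item For $k\ge1$ and $z\ge3$, $L(k,z)$ is $L(k,z-1)$ with $0$ appended to each word, followed by the reversal of $L(k-1,z)$ with $1$ appended to each word. The blocks are inherited.
\end{itemize}
A \emph{junction} consists of the last word of a block and the first word of the next.

\begin{lemma}\label{lem:list}
The list $L(k,z)$ has the following properties:
\begin{enumerate}[(a)]
\item Its words are distinct, and in each of them the leftmost $0$ is followed by a $0$. The first word is $1^k0^z$. For $k\ge1$, the last word is $1^{k-1}0^z1$.
\item It has $\binom{k+z-2}{k}$ blocks. Each block is a single word or a pair $\{1^a00w,\ 1^{a-1}001w\}$ with $a\ge1$. The first block is a pair if $k\ge1$, and the last block is a pair if $k\ge2$.
\item Each junction has a \emph{type} $(p,b)$ with $p\ge0$ and $b\ge2$. This means that, for some word $w$, it equals
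\[
\begin{array}{ll}
\{1^p0^b10w,\ 1^{p-1}0^{b+1}11w\}&\quad\text{if }p\ge1,\\[0.3em]
\{0^b10w,\ 0^{b+1}1w\}&\quad\text{if }p=0.
\end{array}
\]
In both cases, the union of the two words is $1^p0^b11w$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $k+z$. The base cases are immediate. In the recursive case, the two halves differ in the last letter, and the last word is the first word of $L(k-1,z)$ followed by $1$. This gives (a). The number of blocks obeys Pascal's rule, and the last block comes from the first block of $L(k-1,z)$. Appending a letter and reversing a list preserve the forms in (b) and (c). This gives (b), and it gives (c) for all junctions but the one between the halves. That junction consists of $1^{k-1}0^{z-1}10$ and either $1^{k-2}0^z11$ (if $k\ge2$) or $0^z1$ (if $k=1$). It has type $(k-1,z-1)$. \qed
\end{proof}

From now on, fix $k\ge2$ and $z\ge3$, so that there are at least three blocks. Call a word \emph{listed} if it occurs in $L(k,z)$. We make the list cyclic by adding a \emph{closing junction} from the last word to the first. Junctions are coloured by elements of $\Z_3$. A junction of type $(p,b)$ has colour $b-p$, and the closing junction has colour $z-k+1$. A word \emph{carries} the colours of the junctions to which it belongs.

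Every listed word $Y$ other than the first can be written uniquely as $Y=1^a0^c1v$ with $c\ge2$. Put $h(Y)=c-a\in\Z_3$. By Lemma~\ref{lem:list}, $Y$ can belong to a junction only in the following three roles:
\begin{center}
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{}}
Role of $Y$ & Colour & Possible only if\\\hline
\rule{0pt}{2.6ex}$1^p0^b10w$, or the last word & $h(Y)$ & $v$ does not begin with $1$\\
$0^{b+1}1w$ (type with $p=0$) & $h(Y)-1$ & $a=0$\\
$1^{p-1}0^{b+1}11w$ (type with $p\ge1$) & $h(Y)-2$ & $v$ begins with $1$
\end{tabular}
\end{center}
The word $Y$ and its role determine the other word of the junction. A word that forms a block by itself belongs to two junctions with different partners. It therefore has two different roles and carries two different colours. Every other word belongs to exactly one junction.

\begin{lemma}\label{lem:third}
Let $X,X',Y$ be distinct listed words with $Y\subseteq X\cup X'$.
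\begin{enumerate}[(a)]
\item The pair $\{X,X'\}$ is neither a block nor the closing junction.
\item If $\{X,X'\}$ is a junction of colour $\gamma$, then $Y$ does not carry $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a two-word block or a junction, $X\cup X'$ has $k+1$ ones. So $Y$ arises from it by changing a single $1$ to $0$.

(a) The union of a block is $1^a01w$. Changing position $a$ or $a+2$ gives $X$ or $X'$. The union of the closing junction is $1^k0^{z-1}1$. Changing position $k$ or the last position gives $X$ or $X'$. In both cases, any other change gives a word whose leftmost $0$ is followed by a $1$. Such a word is not listed.

(b) By (a), the junction has some type $(p,b)$. Thus $\gamma=b-p$ and $X\cup X'=1^p0^b11w$. Changing a position before $p$ gives a word whose leftmost $0$ is followed by a $1$. Changing position $p+b+2$, or position $p$ if $p\ge1$, or position $b+1$ if $p=0$, gives $X$ or $X'$. Two cases remain.
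\begin{itemize}
\item We have $p\ge1$ and position $p+b+1$ is changed. Then $Y=1^p0^{b+1}1w$ and $h(Y)=\gamma+1$. Carrying $\gamma$ would require the second role, which is excluded because $Y$ begins with $1$.
\item A position in $w$ is changed. Then $Y=1^p0^b11w'$ and $h(Y)=\gamma$. Carrying $\gamma$ would require the first role, which is excluded because $v=1w'$. \qed
\end{itemize}
\end{proof}

\begin{proposition}\label{prop:lower}
For $k\ge2$ and $z\ge3$, there is a loop of length $2\binom{k+z-2}{k}$ on $k+z+3$ points.
\end{proposition}
\begin{proof}
Add three new points $t_0,t_1,t_2$. Go through the junctions in cyclic order. For a junction from $X$ to $X'$ of colour $\gamma$, write down $X\cup\{t_\gamma\}$ and then $X'\cup\{t_\gamma\}$. Each block contributes exactly two sets, one from the junction that enters it and one from the junction that leaves it. All these sets are distinct, because a word that is used twice carries two different colours. The length is as claimed by Lemma~\ref{lem:list}(b).

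Suppose that a member $Y\cup\{t_\delta\}$ lies in the union of two cyclically consecutive members. These two come either from the same junction or from the same block. If they come from a junction $\{X,X'\}$ of colour $\gamma$, then $\delta=\gamma$ and $Y\subseteq X\cup X'$. Lemma~\ref{lem:third}(b) gives $Y\in\{X,X'\}$. If they come from a block, then $Y$ is contained in the union of the words of that block, and so $Y$ belongs to the block. For a pair this is Lemma~\ref{lem:third}(a), and for a single word it holds because all listed words have $k$ ones. In every case, $Y\cup\{t_\delta\}$ is one of the two given members. \qed
\end{proof}

\begin{example}
The list $L(2,3)$ is $[11000,10010]$, $[00011]$, $[00101,10001]$. Its junctions have colours $1$, $2$ and $2$. The resulting loop is $\{1,4,t_1\}$, $\{4,5,t_1\}$, $\{4,5,t_2\}$, $\{3,5,t_2\}$, $\{1,5,t_2\}$, $\{1,2,t_2\}$. \hfill$\blacksquare$
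\end{example}

\begin{proof}[of Theorem~\ref{thm:length}]
The upper bound is Proposition~\ref{prop:upper}. For $n\ge8$, apply Proposition~\ref{prop:lower} with $k=\lceil(n-5)/2\rceil$ and $z=\lfloor(n-5)/2\rfloor+2$. The loop has length $2W(n-5)\ge W(n)/16$. For $3\le n\le7$ we have $W(n)/16\le35/16<3$, so three singletons suffice. \qed
\end{proof}

\subsection{From Directed Graphs to Choice Functions}\label{app:graphs}

Let $\Str$ be output union-closed, and let $\unlhd$ be a well-order of $\Out$ with least element $K$. Let $G=(V,\to)$ be a finite directed graph without cycles of length one or two. Given sets $E_v\in\Out$ for $v\in V$, write $V(X)=\{v\in V\mid E_v\subseteq X\}$. We call $(E_v)_{v\in V}$ an \emph{embedding} of $G$ if
\begin{itemize}
\item $V(E_v)=\{v\}$ and $K\not\subseteq E_v$ for every vertex $v$, and
\item $V(E_u\cup E_v)=\{u,v\}$ and $K\not\subseteq E_u\cup E_v$ for every arc $u\to v$.
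\end{itemize}
Fix an embedding. A set $X$ is \emph{small} if $K\not\subseteq X$ and $V(X)$ is empty, a singleton, or the pair of ends of an arc. Otherwise $X$ is \emph{large}. Subsets of small sets are small.

Every large menu $S$ has a large candidate. If $K\subseteq S$, take $K$. Otherwise $|V(S)|\ge2$. Take the union of the sets $E_v$ over three vertices of $V(S)$, or over both vertices if there are only two. This union is large, and it lies in $\Out$ by output union-closure. We may therefore define $\ch_G:\Dom\to\Out$ as follows:
\begin{itemize}
\item If $S$ is large, $\ch_G(S)$ is its $\unlhd$-least large candidate.
\item If $S$ is small and either $V(S)=\{u\}$, or $V(S)=\{u,v\}$ with $u\to v$, then $\ch_G(S)=E_u$. In the latter case we say that $S$ \emph{uses} the arc $u\to v$.
\item If $S$ is small and $V(S)=\emptyset$, then $\ch_G(S)$ is its $\unlhd$-least candidate, or $K$ if it has none.
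\end{itemize}

\begin{lemma}\label{lem:graph}
\begin{enumerate}[(a)]
\item If $G$ has a cycle of length $j$, then $\ch_G$ violates (SS5$_j$).
\item If $G$ has no cycle, then $\ch_G$ is $K$-minimal linear.
\item If $G$ has no cycle of length at most $m$, then $\ch_G$ is $m$-locally linear.
\end{enumerate}
\end{lemma}
\begin{proof}
For each arc $u\to v$, the set $E_u\cup E_v$ lies in $\Out\subseteq\Dom$, and $\ch_G(E_u\cup E_v)=E_u$. Since the sets $E_v$ are distinct, (a) follows.

Given a strict linear order $<$ on $V$, order $\Out$ in three segments. The large sets come first, ordered by $\unlhd$. The sets $E_v$ come next, ordered by $<$. The remaining sets come last, ordered by $\unlhd$. This is a well-order with least element $K$. Comparing with the three clauses above shows that the function it induces agrees with $\ch_G$ on every menu, except those that use an arc $u\to v$ with $v<u$.

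For (b), let $<$ be a topological order of $G$. For (c), note that at most $m$ menus use at most $m$ arcs. These arcs contain no cycle, so $<$ can be chosen to respect all of them. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:realise}]
The assumptions provide the well-order $\unlhd$. An $(\Str,K)$-loop of length $j$ is an embedding of the directed cycle of length $j$. Apply parts (a) and (c) of Lemma~\ref{lem:graph}. \qed
\end{proof}

\subsection{From Parity to Linearity}\label{app:fo}

We use H{\aa}stad's form~\cite{Hastad} of the parity lower bound. For each fixed $d\ge2$, circuits of depth $d$ with unbounded fan-in AND and OR gates over literals need size $2^{\Omega(r^{1/(d-1)})}$ to compute the parity of $r$ bits. Reducing parity to reachability is a standard technique that goes back to~\cite{FSS}.

\begin{proof}[of Theorem~\ref{thm:fo}]
Suppose that $\varphi$ exists. Let $n\ge12$ and $K=[n]$. By Theorem~\ref{thm:length}, there is a loop $(E_i)_{i\in\Z_m}$ of even length $m=2W(n-9)\ge6$ on $[n-4]$. Name the remaining four points $s_{0,0},s_{0,1},s_{1,0},s_{1,1}$. For $0\le i<m$ and $b\in\{0,1\}$, put
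\[
E_{(i,b)}=E_i\cup\{s_{i\bmod2,\,b}\}.
\]
For $x\in\{0,1\}^{m-1}$, let $G_x$ be the graph on the pairs $(i,b)$ with the arcs
\[
(i-1,b)\to(i,b\oplus x_i)\quad(1\le i<m,\ b\in\{0,1\})
\]
and the additional arc $(m-1,1)\to(0,0)$. Without the additional arc, $G_x$ consists of two disjoint paths, and the one starting in $(0,0)$ ends in $(m-1,x_1\oplus\dots\oplus x_{m-1})$. So $G_x$ has a cycle exactly if $x$ has odd parity, and this cycle has length $m$.

The sets $E_{(i,b)}$ form an embedding of $G_x$. They are pairwise incomparable. If $E_{(j,c)}\subseteq E_{(i,b)}\cup E_{(i+1,b')}$, then $j\in\{i,i+1\}$ by the loop property. As $m$ is even, cyclically consecutive indices have different parities, so the added point forces $(j,c)\in\{(i,b),(i+1,b')\}$. None of these unions equals $[n]$.

Let $\unlhd$ list sets of larger cardinality first, and write $\ch_x=\ch_{G_x}$. By Lemmas~\ref{lem:graph} and~\ref{lem:sound}, $\ch_x$ satisfies (SS0)--(SS4) and (SS6), and it is $K$-minimal linear exactly if $x$ has even parity. With this choice of $\unlhd$, we have $\ch_x(S)=E_u$ if $V(S)=\{u\}$, or if $V(S)=\{u,v\}$ with $u\to v$. In all other cases $\ch_x(S)=S$. The set $V(S)$ does not depend on $x$. Hence, for each fixed $S$, the value $\ch_x(S)$ depends on at most one bit of $x$.

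Rewrite $\varphi$ in negation normal form so that $\ch$ occurs only in atoms $\ch(S)=T$ with variables $S$ and $T$. Expand each quantifier into a conjunction or disjunction over the $2^n$ subsets of $[n]$. Every atom becomes a constant or a literal in $x$. We obtain circuits of constant depth and size $2^{O(n)}$ that decide the parity of $m-1$ bits. Since $m=\Theta(2^n/\sqrt n)$, their size is polynomial in $m$. For large $n$, this contradicts H{\aa}stad's bound. \qed
\end{proof}

\end{document}
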